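# What It Takes to Force Fairness of Polynomial Time Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial update time does not make a learner from positive data efficient. Pitt 1989 observed that a learner can postpone its work, and Case and Kötzing 2009 showed that postdictive completeness, conservativeness and prudence do not prevent this. Two quantitative remedies are in common use: a polynomial bound on prediction errors and a polynomial bound on characteristic data.

We determine *exactly* how much computation combinations of these five restrictions let a learner obtain for free. For regular languages of exponential growth and DFA hypotheses, the oracles a learner can dispense with form one of the classes $\Delta^0_2$, REC, $\mathrm{S}_2^{\mathrm P}$, $\mathrm{NP}\cap\mathrm{coNP}$ and P. Identification from polynomial time and data gives exactly $\mathrm{S}_2^{\mathrm P}$. Conservativeness together with *both* bounds gives exactly P. With NFA hypotheses, even all five restrictions let a learner have NP-complete problems solved for it.

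We also isolate a fair criterion that admits Angluin's learner for the reversible languages, and we answer negatively the question of Case and Kötzing whether a learner obeying their three restrictions can always be replaced by a fair one.

## 1 Introduction

A *text* for a language $L$ is an infinite list of exactly the words of $L$, with repetitions and pauses allowed. A learner reads longer and longer initial segments of a text and answers each with a conjecture. It TxtEx-*learns* $L$ iff, on every text for $L$, its conjectures settle on one correct description of $L$ [Gol67]. It works *in polynomial time* iff each conjecture takes time polynomial in the size of the data read so far.

Pitt [Pit89] pointed out that this time bound can be met *unfairly*: the learner puts off an expensive computation until the accumulated data pay for it. Yoshinaka [Yos09] proposed to exclude such tricks by *postdictive completeness* (consistency), *conservativeness* and *prudence*. Case and Kötzing [CK09] showed that these three restrictions permit arbitrary delays, for example when the hypotheses are deterministic finite automata (DFAs).

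This leaves the two standard quantitative remedies. One is Pitt's polynomial bound on *implicit errors of prediction*, adapted to positive data by Yokomori [Yok95]. The other is *polynomial time and data* [Gol78, dlH97], which requires success whenever the data include a certain characteristic set of polynomial size. The survey [EHY16] describes the choice of a definition of efficiency as an open problem.

In the present paper we *measure* the unfairness of a definition. Say that a criterion *grants* a set $A$ iff whatever can be learned under the strictest rules with an oracle for $A$ can be learned under that criterion with no oracle. A fair criterion should grant nothing outside P. Our main result (Theorem 15 in Section 4) identifies the granted sets for DFA hypotheses and targets of exponential growth.

- With no restriction, they are the sets computable in the limit. Conservativeness or prudence reduces them to the computable sets. Adding the error bound then changes nothing.
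- With the data bound alone, they are the sets in the symmetric alternation class $\mathrm{S}_2^{\mathrm P}$, which contains $\mathrm{P}^{\mathrm{NP}}$. Conservativeness or prudence reduces them to $\mathrm{NP}\cap\mathrm{coNP}$.
- With conservativeness, the error bound *and* the data bound, they are the sets in P.

Postdictive completeness never makes a difference. These equalities need no unproved assumptions. Unless $\mathrm P=\mathrm{NP}\cap\mathrm{coNP}$, the last item is the only way to force fairness among the criteria we consider.

The unfair learners are built in Section 3 and work in general polynomial time decidable hypothesis spaces. One of them obtains long examples, and hence time, while making very few errors. Others use a randomness extractor to read certificates out of positive examples, without knowing the target.

The argument giving P uses the error bound on just one presentation, that by least counterexamples. This leads to a less demanding fair criterion, which Angluin's learner for the $k$-reversible languages satisfies (Theorem 18). The choice of DFAs matters, though. With nondeterministic automata (NFAs), the threshold on our test classes rises from P to exactly $\mathrm P^{\mathrm{NP}[\log]}$ (Theorem 20 in Section 5).

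Case and Kötzing [CK09, footnote 5] ask whether a class learnable with the three restrictions always has a possibly different, intuitively fair polynomial time learner obeying them. Theorem 19 gives a class for which one example suffices in polynomial time, while every conservative learner needs exponentially many examples on *every* text of certain targets. So the restrictions can even *compel* delay.

Several ingredients have precedents. Buying time with a long counterexample is a known hazard in query learning [Ang90], and coding a hypothesis into an example is a known form of collusion in teaching [GM96, PH00]. Oracles that add no learning power are studied, without time bounds, in [FGJ+94]. Beros and de la Higuera [BH15] compare polynomial criteria in the presence of teachers and of oracles for the target. We know of no earlier exact determination of the computation that these criteria give away.

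To handle all the criteria at once, we follow [CK09] in assembling them from modules (Section 2.1).

## 2 Mathematical Preliminaries

Words are over $\Sigma=\{0,1\}$, and $\varepsilon$ is the empty word. "Least" and "smaller" refer to the length-lexicographic order. The symbol $\#$ is a pause and has length $0$.

For a finite sequence $\sigma$ of words and pauses, $\mathrm{content}(\sigma)$ is its set of words and $\ell(\sigma)$ is the greatest length of an entry ($0$ if there is none). We write $\|\sigma\|$ for the sum of $|x|+1$ over the entries $x$, and we use $\ell$ and $\|\cdot\|$ for finite sets as well. We say that $\sigma$ is *from* $L$ iff $\mathrm{content}(\sigma)\subseteq L$. Polynomials are taken to be nondecreasing.

A *hypothesis space* is a family $U=(U_e)_{e\in\Sigma^*}$ of languages with two properties:

- $w\in U_e$ is decidable in time polynomial in $|e|+|w|$;
- from a DFA, a $U$-index of its language is computable in polynomial time.

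In particular, an index $\mathrm{fin}(D)$ of a finite set $D$ is computable in polynomial time. Examples are DFAs, NFAs, context free grammars (CFGs), and the CFGs with Prohibition used in [CK09]. We let $\mathrm{size}(L)$ be the length of a shortest index of $L$. The code of an automaton has length at least its number of states and at most polynomial in that number.

REC is the class of computable sets. $\Delta^0_2$ is the class of sets computable in the limit, or equivalently of the $\Sigma^0_2$ sets with $\Sigma^0_2$ complements. A set $A$ is in $\mathrm S_2^{\mathrm P}$ [Can96, RS98] iff there are a polynomial time predicate $V$ and a polynomial $s\ge1$ such that, with $u,v$ ranging over $\Sigma^{s(|x|)}$,
$$x\in A\Rightarrow\exists u\,\forall v: V(x,u,v),\qquad x\notin A\Rightarrow\exists v\,\forall u:\neg V(x,u,v).$$
We call such a $u$, respectively $v$, a *winning string* for $x$. The class $\mathrm P^{\mathrm{NP}[\log]}$ allows logarithmically many adaptive NP queries or, equivalently, polynomially many nonadaptive ones [Hem89, Wag90].

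The following is an immediate consequence of the extractors of Guruswami, Umans and Vadhan [GUV09, Theorem 1.5], taken with min-entropy $2s$, output length $s$ and error $1/4$.

**Lemma 1.** For $1\le s\le m/2$ there are maps $E_{m,s}:\Sigma^m\times\Sigma^{d}\to\Sigma^s$, with $d=O(\log m)$ and uniformly computable in time polynomial in $m$, with the following property. If $Y\subseteq\Sigma^m$ has at least $2^{2s}$ elements, then $E_{m,s}(Y\times\Sigma^d)$ has at least $\frac34\cdot 2^s$ elements.

### 2.1 Modules for Learning Criteria

A *learner* is a computable map $g$ from finite sequences to indices. From now on, "learns" means TxtEx-learns. If $\sigma x$ is a prefix of a sequence and $x$ is a word outside $U_{g(\sigma)}$, then $g$ makes an *error* at that position. A polynomial time learner with an oracle obeys its time bound for every oracle.

**Definition 2.** A learner $g$ obeys one of the following restrictions on a class $\mathcal L$ iff the stated condition holds for all $L\in\mathcal L$ and all $\sigma$ from $L$. The polynomials $p$ and $q$ do not depend on $L$.

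- **Pcp** (postdictive completeness): $\mathrm{content}(\sigma)\subseteq U_{g(\sigma)}$.
- **Conv** (conservativeness): if $\sigma=\sigma'x$ and $\mathrm{content}(\sigma)\subseteq U_{g(\sigma')}$, then $g(\sigma)=g(\sigma')$.
- **Prud** (prudence): $g$ learns $U_{g(\sigma)}$.
- **Err** (error bound): $g$ makes at most $q(\mathrm{size}(L)+\ell(\sigma))$ errors on $\sigma$.
- **Dat** (data bound): if $C_L\subseteq\mathrm{content}(\sigma)$, then $U_{g(\sigma)}=L$. Here $C_L\subseteq L$ is a fixed *characteristic set* with $\|C_L\|\le p(\mathrm{size}(L))$.

Error bounds that do not depend on $\ell(\sigma)$ are addressed in Theorem 9(b). By induction, a conservative $g$ satisfies, for each $\sigma$ from a target and each prefix $\sigma'$ of $\sigma$,
$$\mathrm{content}(\sigma)\subseteq U_{g(\sigma')}\ \Rightarrow\ g(\sigma)=g(\sigma').\tag{1}$$

**Definition 3.** A *criterion* is a set $X$ of these restrictions that contains **Conv** if it contains **Err**. An *$X$-learner* for $\mathcal L$ is a polynomial time learner that learns every member of $\mathcal L$ and obeys $X$ on $\mathcal L$.

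We tie **Err** to **Conv** because a learner that may overgeneralize can wait with the conjecture $\Sigma^*$, which never errs.

**Definition 4.** A learner $h$ is *normal* iff it depends only on the content of its input and, for all finite $D$ and $D'$,
$$D\subseteq U_{h(D)},\qquad\text{and}\qquad D\subseteq D'\subseteq U_{h(D)}\Rightarrow h(D')=h(D).$$
It is *class preserving* on $\mathcal L$ iff it conjectures a member of $\mathcal L$ on all nonempty data from members of $\mathcal L$. It is *exemplary* for $\mathcal L$ iff it is normal and class preserving and obeys **Err** and **Dat**.

A normal learner obeys **Pcp** and **Conv**. It also obeys **Prud**, since every text for $U_{h(D)}$ eventually shows all of $D$ (compare [CK09, Proposition 21]). Thus an exemplary learner learns $\mathcal L$ and obeys all five restrictions.

**Definition 5.** A class $\mathcal L$ is *dense* iff no member contains $\varepsilon$ and there is a polynomial $r$ such that, for all $L\in\mathcal L$ and all $s$, some $m\le r(\mathrm{size}(L)+s)$ has $\mathrm{card}(L\cap\Sigma^m)\ge2^s$.

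With DFA hypotheses, *every* class of $\varepsilon$-free regular languages of exponential growth is dense. Indeed, an $n$-state DFA for such a language has a useful state lying on two cycles $v_0,v_1$ with different first letters, as otherwise the growth is polynomial. So the language includes $u\{v_0v_1,v_1v_0\}^sw$ for all $s$, where $u,v_0,v_1,w$ have length at most $n$.

**Definition 6.** A criterion $X$ *grants* a set $A$ iff every dense class that has an exemplary learner running in polynomial time with oracle $A$ also has an $X$-learner without oracle.

**Definition 7.** The *least counterexample run* of $g$ on $L$ starts with the empty sequence. As long as the current sequence $\sigma$ has $L\not\subseteq U_{g(\sigma)}$, it appends the least word of $L\setminus U_{g(\sigma)}$. We call $g$ *prompt* on $\mathcal L$ iff, for each $L\in\mathcal L$, this run stops with $\|\sigma\|$ bounded by a fixed polynomial in $\mathrm{size}(L)$.

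If $g$ learns $L$ conservatively, then a run that stops ends with a correct conjecture, since by (1) that conjecture would never be changed.

## 3 General Polytime Decidable Hypothesis Spaces

Throughout this section $U$ is an arbitrary hypothesis space. We show how a learner can evade the error bound (Theorem 9) and the data bound (Theorems 11 and 12). First we record what the two bounds achieve together. The lemma also holds for learners with oracles.

**Lemma 8.** A learner obeying **Conv**, **Err** and **Dat** on $\mathcal L$ is prompt on $\mathcal L$.

*Proof:* Let $L\in\mathcal L$ and $P=p(\mathrm{size}(L))$. Suppose the run has reached $\sigma$ with $\ell(\sigma)\le P$.

If $U_{g(\sigma)}$ includes $L\cap\Sigma^{\le P}$, then it includes $\mathrm{content}(\sigma)\cup C_L$. By (1), appending $C_L$ to $\sigma$ does not change the conjecture. Hence $U_{g(\sigma)}=L$, and the run stops. Otherwise the next word has length at most $P$.

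So all words of the run have length at most $P$. Each is an error, so there are at most $q(\mathrm{size}(L)+P)$ of them. □

Without the data bound, the error bound places no limit on delay.

**Theorem 9.** Let $\mathcal L$ be a class of infinite $\varepsilon$-free languages, learned conservatively by a learner $h$ of arbitrary running time.

(a) $\mathcal L$ has a $\{\mathbf{Pcp},\mathbf{Conv},\mathbf{Err}\}$-learner that makes at most $2+2\log\log(\ell(\sigma)+2)$ errors on any $\sigma$. If $h$ is class preserving, this learner is also prudent.

(b) Suppose $h$ is normal and class preserving. After adding to $U$ new indices for certain finite languages, $\mathcal L$ has a $\{\mathbf{Pcp},\mathbf{Conv},\mathbf{Prud}\}$-learner that makes at most $3(m+1)$ errors on any sequence from a target on which $h$ makes $m$ errors.

*Proof:* (a) Let $t_i=2^{2^i}$ and $H_i=\Sigma^{\le t_i}$. The *level* $\lambda(\sigma)$ is the least $i$ with $\ell(\sigma)\le t_i$. The learner $g$ starts by conjecturing $H_0$. On $\sigma x$ it applies the first rule that fits.

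1. If $x=\#$ or $x\in U_{g(\sigma)}$, it keeps $g(\sigma)$.
2. Suppose $\lambda(\sigma x)>\lambda(\sigma)$, and $\sigma x$ has a prefix $\sigma'$ of nonempty content such that $h(\sigma')$ is computed within $\ell(\sigma x)$ steps, $\mathrm{content}(\sigma x)\subseteq U_{h(\sigma')}$, and $\varepsilon\notin U_{h(\sigma')}$. Then it *adopts* $h(\sigma')$ for the shortest such $\sigma'$.
3. Otherwise it *waits* with the conjecture $H_{\lambda(\sigma x)}$.

Since $t_{\lambda(\sigma)}\le\max(2,\ell(\sigma)^2)$, this takes polynomial time. **Pcp** and **Conv** are immediate. At each $\sigma$, the conjecture is either $H_{\lambda(\sigma)}$ or an adopted one.

An error that does not raise the level can only be made by an adopted conjecture. That conjecture was adopted at the preceding error, which did raise the level. Hence there are at most $2\lambda(\sigma)$ errors on $\sigma$, which gives the stated bound.

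Consider a text for $L\in\mathcal L$. By (1), a conjecture adopted at $\sigma x$ equals $h(\sigma x)$. Let $\sigma^*$ be a prefix of nonempty content at which $h$ has converged. If $g$ erred infinitely often, then infinitely many errors would raise the level. At a late one, $\sigma^*$ would qualify in rule 2, so $g$ would adopt a correct conjecture and never err again.

Thus $g$ has a last conjecture, and it includes $L$. As $L$ is infinite, this conjecture was adopted. By (1), $h$ also keeps it forever, so it is correct.

On a text for $H_i$, the learner makes finitely many errors. Its last conjecture contains $\varepsilon$, so it is a waiting conjecture, namely $H_i$. Thus $g$ learns every $H_i$. If $h$ is class preserving, all other conjectures on data from targets lie in $\mathcal L$, and $g$ is prudent.

(b) We change only the numbers $t_i$, and in rule 2 we run $h$ on $\mathrm{content}(\sigma')$. Consider a computation in stages, and let $t_i$ be the number of steps made by the end of stage $i$. Stage $0$ takes one step. Stage $i+1$ is given $t_i$ and evaluates $h$ on all subsets of $\Sigma^{\le t_i}$. Simulating $n$ steps decides whether $n\le t_i$. So the sets $H_i$, indexed by $i$, may be added to $U$, and levels are computable in polynomial time. Learning and the three restrictions follow as in (a).

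Cut a sequence from a target before its first word and before each error of $h$. Apart from initial pauses, this gives at most $m+1$ blocks. Let $\sigma'$ end with the first word of a block, and let $i=\lambda(\sigma')$. Then $h$ conjectures $h(\sigma')$ until the block ends.

From $\sigma'$ on, an adopted conjecture held by $g$ within the block equals $h(\sigma')$ by (1), and it makes no error there. Each error of a waiting conjecture raises the level. At the second such error $\ell$ exceeds $t_{i+1}$, so $\sigma'$ qualifies in rule 2. Hence $g$ makes at most three errors per block. □

The data bound excludes waiting for long examples, but short examples can carry certificates. The learner must decode them before it knows the target, and only words of the target are available as carriers. The next lemma provides one decoder for all targets.

**Lemma 10.** There is a polynomial time map $\mathrm{Msg}$ from finite sets of words to finite sets of words, monotone under inclusion, with the following property. If $\mathcal L$ is dense with polynomial $r$, $L\in\mathcal L$ and $\mu\neq\varepsilon$, then $\mu\in\mathrm{Msg}(\{w,w'\})$ for some $w,w'\in L$ of length at most $r(\mathrm{size}(L)+2|\mu|)$.

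*Proof:* Let $\mathrm{Msg}(D)$ consist of all bitwise sums $E_{m,s}(w,a)\oplus E_{m,s}(w',a')$, where $w,w'\in D\cap\Sigma^m$, $1\le s\le m/2$ and $a,a'\in\Sigma^d$. There are polynomially many, since $d=O(\log m)$.

Given $\mu$, put $s=|\mu|$ and choose $m\le r(\mathrm{size}(L)+2s)$ such that $Y=L\cap\Sigma^m$ has at least $2^{2s}$ elements. By Lemma 1, $I=E_{m,s}(Y\times\Sigma^d)$ covers more than half of $\Sigma^s$. So $I$ meets $\mu\oplus I$. □

We call such $w,w'$ *carriers* of $\mu$. A text may of course also carry many misleading messages. The next theorem deals with them by verification.

**Theorem 11.** Let $A\in\mathrm{NP}\cap\mathrm{coNP}$. Suppose a dense class $\mathcal L$ has a normal learner $h$ that obeys **Dat** and runs in polynomial time with oracle $A$. Then $\mathcal L$ has a normal $\{\mathbf{Pcp},\mathbf{Conv},\mathbf{Prud},\mathbf{Dat}\}$-learner.

*Proof:* A *certificate for* a finite set $G$ is a string listing $G$, the oracle answers in the computation of $h(G)$, and an NP witness for each answer. Certificates can be checked in polynomial time, and they reveal $h(G)$. Every $G$ has one of length polynomial in $\|G\|$. Let
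$$g(D)=\begin{cases}h(G),&\text{if }\mathrm{Msg}(D)\text{ contains a certificate for some }G\text{ with }G\subseteq D\subseteq U_{h(G)};\\ \mathrm{fin}(D),&\text{otherwise.}\end{cases}$$
In the first case $h(G)=h(D)$, so the choice of $G$ is immaterial.

Suppose $D\subseteq D'\subseteq U_{g(D)}$. In the first case the same certificate serves for $D'$, and in the second case $D'=D$. So $g$ is normal. Finally, $C_L$ together with carriers of a short certificate for $C_L$ is a characteristic set of polynomial size for $g$. □

A learner that may conjecture rashly can instead let the messages compete with each other.

**Theorem 12.** Suppose $\mathcal L$ is learned by a normal, prompt learner that runs in polynomial time with oracle $A$.

(a) If $A\in\mathrm S_2^{\mathrm P}$ and $\mathcal L$ is dense, then $\mathcal L$ has a $\{\mathbf{Pcp},\mathbf{Dat}\}$-learner.

(b) If $A\in\Delta^0_2$, then $\mathcal L$ has a $\{\mathbf{Pcp}\}$-learner.

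*Proof:* Write $h^R$ for the given machine with oracle $R$. Define $F^R(D)$ as follows. Start with $G=\emptyset$. At most $\mathrm{card}(D)$ times, add to $G$ the least word of $D\setminus U_{h^R(G)}$, if there is one. Then output $h^R(G)$ if $D\subseteq U_{h^R(G)}$, and $\mathrm{fin}(D)$ otherwise. This takes polynomial time relative to $R$, and the output always covers $D$.

For $L\in\mathcal L$, let $G_L$ be the content of the least counterexample run of $h^A$ on $L$. Let $Q_L$ be the set of all oracle queries made during that run. Both $\|G_L\|$ and $\|Q_L\|$ are polynomial in $\mathrm{size}(L)$.

If $G_L\subseteq D\subseteq L$ and $R$ agrees with $A$ on $Q_L$, then $F^R(D)$ retraces the run, because each least counterexample lies in $D$. So it outputs the fixed correct index $h^A(G_L)$. It remains to supply a suitable $R$.

(a) Let $V$ and $s$ witness $A\in\mathrm S_2^{\mathrm P}$. Given $D$ and $x$, put $M=\mathrm{Msg}(D)\cap\Sigma^{s(|x|)}$, and let
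$$x\in R_D\iff\exists u\in M\ \forall v\in M:V(x,u,v).$$
If $M$ contains a winning string for $x$, then $R_D$ agrees with $A$ at $x$, whatever else $M$ contains. Hence $g(D)=F^{R_D}(D)$ is as required. A characteristic set consists of $G_L$ and carriers of one winning string for each $x\in Q_L$.

(b) Let $a(x,t)$ be a computable approximation of $A$. Let $R_\sigma(x)$ be the last value obtained in $\|\sigma\|$ steps of computing $a(x,0),a(x,1),\dots$, or $0$ if there is none. Along any text, $R_\sigma$ eventually agrees with $A$ on the finite set $Q_L$. So $g(\sigma)=F^{R_\sigma}(\mathrm{content}(\sigma))$ is as required. □

## 4 Deterministic Automata as Hypotheses

In this section $U$ is the space of DFAs. We show that the constructions above are optimal, using one family of test classes. For a word $y$, let $\hat y=1^{|y|}0y$, and put
$$B_y=\hat y\,\Sigma^*,\qquad K_{y,k}=\hat y\,(0\Sigma^*\cup\Sigma^{\le k})\quad(k\ge0).$$
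The $B_y$ are pairwise disjoint, and $K_{y,0}\subset K_{y,1}\subset\cdots$ has union $B_y$. Given $A$, let $J=\{1x\mid x\in A\}\cup\{0x\mid x\notin A\}$ and
$$\mathcal L_A=\{B_y\mid y\in J\}\cup\{K_{y,k}\mid y\notin J,\ k\ge0\}.$$
Thus $J$ records where it is safe to generalize to $B_y$.

**Lemma 13.** $\mathcal L_A$ is dense and has an exemplary learner running in polynomial time with oracle $A$.

*Proof:* DFAs for $B_y$ and $K_{y,k}$ can be built in time polynomial in $|y|$ and in $|y|+k$, respectively. Any automaton for either language has more than $|\hat y|$ states, since $\hat y$ is its shortest word. One for $K_{y,k}$ has more than $k$ states, since the suffix $1^k$ of $\hat y1^k$ cannot be pumped. Both languages include $\hat y0\Sigma^s$, which gives density.

On a nonempty $D\subseteq B_y$, conjecture $B_y$ if $y\in J$, and otherwise the least $K_{y,k}$ including $D$. Conjecture $\emptyset$ on $\emptyset$, and $\Sigma^*$ on all other sets. This learner is normal and class preserving. The characteristic sets are $\{\hat y\}$ and $\{\hat y1^k\}$, and there are at most $1$ and $k+1$ errors, respectively. □

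**Lemma 14.** Let $g$ be a polynomial time learner that learns $\mathcal L_A$.

(a) $A\in\Delta^0_2$.

(b) If $g$ obeys **Conv** or **Prud**, then $A$ is computable.

(c) If $g$ obeys **Dat**, then $A\in\mathrm S_2^{\mathrm P}$.

(d) If $g$ obeys **Dat** and one of **Conv** and **Prud**, then $A\in\mathrm{NP}\cap\mathrm{coNP}$.

(e) If $g$ is conservative and prompt, then $A\in\mathrm P$.

*Proof:* Both $A$ and its complement reduce to $J$ by prefixing a bit, so we bound the complexity of $J$.

(a) Call $\sigma$ from $B_y$ *locking* iff $U_{g(\sigma\tau)}=B_y$ for all $\tau$ from $B_y$. If $g$ learns $B_y$, there is a locking sequence [BB75]. If $y\notin J$, there is none, because each $\sigma$ from $B_y$ extends to a text for some target $K_{y,k}$. So $y\in J$ iff there is a locking sequence, which is a $\Sigma^0_2$ condition.

(b) We claim that
$$y\notin J\ \Rightarrow\ U_{g(\sigma)}\ne B_y\text{ for all }\sigma\text{ from }B_y.\tag{2}$$
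A counterexample $\sigma$ would be from some target $K_{y,k}$. A conservative $g$ would then keep the conjecture $B_y$ on a text for $K_{y,k}$. A prudent $g$ would learn $B_y$ and so have a locking sequence. Both are impossible.

Thus $y\in J$ iff $g$ conjectures $B_y$ on some sequence from $B_y$. So $J$ is computably enumerable.

(c) Let $p$ be the polynomial from **Dat**. Choose $k$ and then $P$, both given by polynomials in $|y|$, such that
$$k\ge p(\mathrm{size}(B_y)),\qquad P\ge\max\{k,\ p(\mathrm{size}(K_{y,k}))\}.$$
Let $L_y=B_y$ if $y\in J$, and $L_y=K_{y,k}$ otherwise. Every word of $B_y$ of length at most $k$ lies in $K_{y,k}$. So in both cases
$$L_y\in\mathcal L_A,\qquad C_{L_y}\subseteq K_{y,k}\subseteq L_y,\qquad\|C_{L_y}\|\le P.\tag{3}$$
Let strings $u,v$ of a fixed polynomial length code the sets $D\subseteq K_{y,k}$ with $\|D\|\le P$, with malformed strings coding $\emptyset$. Let $V(y,u,v)$ hold iff the conjecture of $g$ on a listing of the union of the two sets contains $\hat y1^{k+1}$.

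If either string codes $C_{L_y}$, then by (3) this conjecture is $L_y$. It contains $\hat y1^{k+1}$ iff $y\in J$. So the code of $C_{L_y}$ is a winning string, and $J\in\mathrm S_2^{\mathrm P}$.

(d) By (2) and (3), $y\in J$ iff some $\sigma$ from $B_y$ with $\|\sigma\|\le P$ has $U_{g(\sigma)}=B_y$. Equivalence of DFAs is in P, so $J\in\mathrm{NP}$.

(e) Simulate the least counterexample run of $g$ on $B_y$. Abandon it when it exceeds the polynomial bound that promptness would give if $B_y$ were a target. Each counterexample is found in polynomial time by a search of the product automaton. If $y\in J$, the run ends with a DFA for $B_y$. If $y\notin J$, it does not, by (2). So $J\in\mathrm P$. □

We come to the main result.

**Theorem 15.** For every criterion $X$ and every set $A$, the following are equivalent.

(i) $X$ grants $A$.

(ii) $\mathcal L_A$ has an $X$-learner.

(iii) $A$ belongs to the class given by this table.

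| $X$ contains | $\mathbf{Dat}\notin X$ | $\mathbf{Dat}\in X$ |
|---|:---:|:---:|
| neither **Conv** nor **Prud** | $\Delta^0_2$ | $\mathrm S_2^{\mathrm P}$ |
| **Conv** or **Prud**, but not **Err** | REC | $\mathrm{NP}\cap\mathrm{coNP}$ |
| **Conv** and **Err** | REC | P |

*Proof:* Lemma 13 gives (i) ⇒ (ii). Lemmas 14 and 8 give (ii) ⇒ (iii).

For (iii) ⇒ (i), let $h$ be an exemplary polynomial time learner with oracle $A$ for a dense class. It is prompt by Lemma 8, so Theorem 12 covers the first row. If $A$ is computable, then so is $h$. Members of dense classes are infinite and $\varepsilon$-free, so Theorem 9(a) covers both entries REC. Theorem 11 covers the entry $\mathrm{NP}\cap\mathrm{coNP}$. If $A\in\mathrm P$, then $h$ itself is an $X$-learner. □

The next two statements show the same tricks at work where no oracle is involved.

**Corollary 16.** Every conservatively learnable class of infinite $\varepsilon$-free regular languages has a $\{\mathbf{Pcp},\mathbf{Conv},\mathbf{Prud},\mathbf{Err}\}$-learner making $O(\log\log\ell)$ errors.

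*Proof:* By [CK09, Theorem 10], a class learnable conservatively with DFA hypotheses has a normal learner $h$. Enlarge the class to all infinite $\varepsilon$-free languages of the form $U_{h(D)}$. Apply the proof of Theorem 9(a), adding to rule 2 the polynomial time test that $U_{h(\sigma')}$ is infinite. Every adopted conjecture then lies in the enlarged class, which gives prudence. □

**Proposition 17.** Let $\mathcal L$ be a dense class whose DFAs form a set in NP. Suppose each $L\in\mathcal L$ is, under inclusion, the least member of $\mathcal L$ including some set $C$ with $\|C\|$ polynomial in $\mathrm{size}(L)$. Then $\mathcal L$ has a $\{\mathbf{Pcp},\mathbf{Dat}\}$-learner.

*Proof:* Collect the DFAs that accept all of $D$ and occur in $\mathrm{Msg}(D)$ paired with an NP witness of membership in $\mathcal L$. If one of their languages is included in all the others, output its canonical minimal DFA. Otherwise output $\mathrm{fin}(D)$. The set $C$, together with carriers of a short such message for $L$, is characteristic. □

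We now turn to a fair criterion that asks for less than the last entry of the table. Least counterexamples were studied for equivalence queries in [IJ91, BBS00].

**Theorem 18.**

(a) Suppose a polynomial time learner learns a class $\mathcal L$ and is conservative and prompt on it. Then its entire least counterexample run on $L\in\mathcal L$ is computable from the minimal DFA of $L$ in polynomial *total* time, and it ends with a correct conjecture. The requirement of being conservative and prompt grants exactly P.

(b) For each fixed $k$, Angluin's learner for the $k$-reversible languages is normal and prompt.

*Proof:* (a) The run has polynomial size, and each conjecture and counterexample takes polynomial time. Sets in P are granted by Lemma 8. No others are, by Lemmas 13 and 14(e).

(b) We use two results of [Ang82]. First, a regular language $R$ is $k$-reversible iff, whenever $|v|=k$,
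$$u'vw',\ uvw',\ u'vw\in R\ \Rightarrow\ uvw\in R.\tag{4}$$
Second, her learner computes in polynomial time the canonical DFA of the smallest $k$-reversible language including the data. It is therefore normal.

Let the minimal DFA of $L$ have $n$ states. Let $z$ be the least word of $L\setminus R$ for some $k$-reversible $R$, and suppose $|z|\ge k$. Consider a factorization $z=uvw$ with $|v|=k$, and let $c$ be the state reached by $uv$. Call the factorization *left minimal* iff $u$ is the least $u'$ such that $u'v$ reaches $c$. Call it *right minimal* iff $w$ is the least word accepted from $c$.

Every factorization is one or the other. Otherwise there are smaller $u'$ and $w'$, and the three words on the left of (4) lie in $L$ and are smaller than $z$. They would then lie in $R$, forcing $z\in R$.

The factorization with $u=\varepsilon$ is left minimal. Take the left minimal one with the longest $u$. Then $c$ and $v$ determine $u$. Also $|u|<n$, because $u$ is the least word reaching its own state. If $w=bw''$ with $b\in\Sigma$, the next factorization is right minimal, so $c$ and $b$ determine $w''$, and $|w''|<n$.

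Hence there are at most $3\cdot2^kn$ possibilities for $z$, each shorter than $2n+k$. There are also fewer than $2^k$ words shorter than $k$. No word occurs twice in the run, so the learner is prompt. □

Next we answer the question of [CK09, footnote 5]. The construction is a quantitative relative of Angluin's class that is learnable but not conservatively learnable [Ang80].

**Theorem 19.** There is a class $\mathcal K$ of regular languages with the following properties.

(a) Whether a DFA accepts a member of $\mathcal K$ is decidable in polynomial time.

(b) $\mathcal K$ has a $\{\mathbf{Pcp},\mathbf{Prud},\mathbf{Dat}\}$-learner that makes at most two errors and has one-word characteristic sets.

(c) $\mathcal K$ has a $\{\mathbf{Pcp},\mathbf{Conv},\mathbf{Prud}\}$-learner.

(d) Let $g$ be any conservative learner for $\mathcal K$, of any running time. For every $m\ge1$ there is an $L\in\mathcal K$ with $m+O(1)$ states such that, on every text for $L$, $g$ reads at least $2^m$ distinct words before it first conjectures $L$.

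*Proof:* Let $\varphi_0,\varphi_1,\dots$ list the partial computable maps from sequences to DFAs. For $i\ge0$ and $m\ge1$, put $\tau=1^i01^m0$, $B=\tau\Sigma^*$ and $Q=\tau\Sigma^m$.

Search, by dovetailing, for a sequence $\sigma$ from $B$ and a word $w\in Q\setminus\mathrm{content}(\sigma)$ such that $\varphi_i(\sigma)$ is a DFA for $B$. If the search succeeds, let $s\ge1$ be its number of steps, so that $\ell(\sigma)\le s$, and put
$$K=B\setminus\{w,\ \tau0^{m+s}\}.$$
Let $\mathcal K$ consist of all these $B$ and $K$. Any DFA for $B$ or $K$ has more than $|\tau|$ states. One for $K$ has more than $m+s$ states, since the words $\tau0^j$ with $j\le m+s$ are pairwise inequivalent.

(a) Given a DFA with $N$ states, check that its least accepted word is some $\tau$, and run the corresponding search for $N$ steps. Compare the DFA with $B$ and, if the search has succeeded, with $K$.

(b) On a nonempty $D\subseteq B$, conjecture $K$ if the search succeeds within $\ell(D)$ steps and $D\subseteq K$. Otherwise conjecture $B$. On all other sets output $\mathrm{fin}(D)$.

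A characteristic set for $K$ is $\{\tau1^{m+s}\}$. One for $B$ is $\{w\}$ if the search succeeds, and $\{\tau\}$ if not. Errors occur only at the first word and when $K$ is refuted. On data from targets the conjectures are $\emptyset$ and members of $\mathcal K$, so the learner is prudent.

(c) Conjecture $K$ under the same condition as in (b). Conjecture $B$ if $Q\subseteq D\subseteq B$. Otherwise output $\mathrm{fin}(D)$. The first two cases exclude each other, since $w\in Q\setminus K$, and the second is tested by counting. This learner is normal, runs in polynomial time and learns $\mathcal K$.

(d) Let $g=\varphi_i$. If the search for $i,m$ succeeded, then $\sigma$ would be from $K$. By (1), $g$ would keep the wrong conjecture $B$ on a text for $K$ extending $\sigma$. So the search fails, and $g$ conjectures $B$ only after reading all $2^m$ words of $Q$. The minimal DFA of $B$ has $m+i+4$ states. □

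## 5 Nondeterministic Automata as Hypotheses

In this section $U$ is the space of NFAs. The size estimates in the proof of Lemma 13 remain valid. The proof of Lemma 14(e) does not, because counterexamples to an NFA can be hard to find. A learner can exploit this by making a conjecture whose counterexamples solve a hard problem. For related simulations of NP oracles by queries, see [BCG+96].

**Theorem 20.** For every set $A$, the following are equivalent.

(i) $\mathcal L_A$ has a normal polynomial time learner obeying all five restrictions.

(ii) $\mathcal L_A$ has a $\{\mathbf{Conv},\mathbf{Err},\mathbf{Dat}\}$-learner.

(iii) $A\in\mathrm P^{\mathrm{NP}[\log]}$.

*Proof:* (i) ⇒ (ii) is trivial.

(ii) ⇒ (iii): Let $g$ be the learner. Choose $k$, $P$ and $L_y$ as in (3), and put $Z=K_{y,k}\cap\Sigma^{\le P}$. Call a sequence of words of $Z$ *refuting* iff $g$ errs at every position. By **Err** for $L_y$, refuting sequences have polynomially bounded length. Their maximal length is therefore found by binary search with $O(\log(|y|+2))$ NP queries.

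If $\sigma$ is refuting and of maximal length, then $U_{g(\sigma)}\supseteq Z\supseteq\mathrm{content}(\sigma)\cup C_{L_y}$. By (1) and **Dat**, $U_{g(\sigma)}=L_y$. One more NP query asks whether some such $\sigma$ has $\hat y1^{k+1}\in U_{g(\sigma)}$. This decides whether $y\in J$.

(iii) ⇒ (i): We use the census technique of [Hem89, Wag90]. Some polynomial time machine decides $y\in J$ from $d$ nonadaptive SAT queries, where $d$ is polynomial in $|y|$. A *claim* is a vector of answers together with a satisfying assignment for each query answered "yes". Its *score* is twice the number of yes answers, plus $1$ if the machine accepts on this vector.

The true vector has more yes answers than any other vector occurring in a claim. So the maximal score is odd iff $y\in J$.

By the Cook–Levin construction, we compute a CNF formula $\psi_y$ whose satisfying assignments code the claims. We include, for each $j\le2d+1$, a variable that is true iff the score exceeds $j$. Call $\hat y0a$ a *code word* iff $a$ satisfies $\psi_y$. Let $W_{y,j}$ be the set of code words of score greater than $j$.

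Membership in $W_{y,j}$ is expressed by $\psi_y$ and one unit clause. The strings that fail a CNF formula are accepted by an NFA of polynomial size, which checks that the length is wrong or guesses a violated clause. Hence NFAs for $B_y\setminus W_{y,j}$ and $K_{y,k}\setminus W_{y,j}$ are computable in polynomial time.

For a nonempty $D\subseteq B_y$, let $j$ be the greatest score of a code word in $D$, or $0$ if there is none. Let $k$ be least with $D\subseteq K_{y,k}$. Conjecture
$$B_y\setminus W_{y,j}\ \text{ if $j$ is odd},\qquad K_{y,k}\setminus W_{y,j}\ \text{ if $j$ is even}.$$
Conjecture $\emptyset$ on $\emptyset$, and $\Sigma^*$ on all other sets.

The conjecture includes $D$. Adding words from it leaves $j$ unchanged, and in the even case it leaves $k$ unchanged too. So the learner is normal.

On data from a target, each error after the first raises $j$ or $k$. Hence there are at most $2d+2+\ell(\sigma)$ errors.

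Every code word lies in $B_y$ and in all the $K_{y,k}$. Once a code word of maximal score is present, $W_{y,j}$ is empty and $j$ has the right parity. Such a word is therefore characteristic for a target $B_y$, and together with $\hat y1^k$ it is characteristic for a target $K_{y,k}$. □

In particular, $\mathcal L_{\mathrm{SAT}}$ can be learned with NFA hypotheses under all five restrictions, while by Theorem 15 it can be so learned with DFA hypotheses only if $\mathrm P=\mathrm{NP}$. The proof of Theorem 20 applies unchanged to CFGs and to CFGs with Prohibition, provided the targets are still measured by their automata.
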